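\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Cg}{C_{\rm gen}}
\newcommand{\Cp}{C_{\rm pre}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Memory Needed to Generate a Gaussian Source\\
Is Its Smoothed Common Information, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A hidden Markov generator can be much smaller than any predictor of the same
source, but its least possible size is known in few cases. We determine the
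memory of a smallest generator, up to logarithmic factors, for every
nondegenerate Gaussian source that is observed for $n$ steps and reproduced
within relative entropy $\eps\le n$. Let $\cW$ be Wyner's common information
between past and future, maximized over time and then minimized over the Gaussian
laws within the tolerance. Every generator needs memory at least $\cW-\eps$, and
memory $O((\cW+1)\log^2 n)$ suffices at tolerance $\eps+1/n$. No stationarity and
no bound on the condition number is assumed. One factor of $\log n$ is shown to
be unavoidable. With logarithmic losses in memory and tolerance, the lower bound
extends to generators at any fixed total variation distance below one. For
generators whose state is a function of the observed past, as in an \eM, the
rank of the past--future covariance replaces common information, with similar
losses and a logarithmic dependence on the condition number. As a consequence,
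there are stationary sources of bounded excess entropy for which generation and
prediction require memories that grow as different positive powers of $n$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A device that imitates a time series has to carry something from each time step
to the next. The least amount it can carry is a natural measure of the structure
in the series. It is also hard to find, because the device may use any hidden
states and any nonlinear dynamics it likes.

Ay and Crutchfield \cite{AC} described such devices as Markov transition kernels,
showed how to strip a given kernel of redundant events and states, and compared
the outcome with the \eM. They left open how to build a minimal generator from
the observed law alone, which they called the Reverse Modeling Problem, and how
far the agreement between minimal generators and \eM s extends. They also
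pointed to the size of such devices at a fixed fidelity as a goal. We take up
these questions for Gaussian sources. Minimality in Ref.~\cite{AC} means that no
further reduction is possible. Here it means that no other generator is smaller.

There is an evident lower bound. At each time, the hidden state makes the past
and the future conditionally independent, so its entropy is at least their common
information in Wyner's sense. The difficulty is in the other direction. The best
splitting variables at different times need not fit together into one Markov
chain.

Our main result, Theorem 4.4, is that for Gaussian sources this incompatibility
costs at most a factor of order $\log^2n$ over $n$ steps. The search over all
nonlinear generators is thereby reduced, up to that factor, to a convex program
on covariance matrices. The incompatibility is real: it can cost a factor of
order $\log n$ (Theorem 5.1). Prediction obeys a different law (Theorem 6.2), and
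the gap between the two can be polynomial or exponential (Example 6.4).

\subsection{Background}

Computational mechanics \cite{CY,SC} groups together the pasts that give the same
forecast. The resulting \eM\ is the smallest generator whose state can be read
off from the past outputs. Its state entropy is bounded below by the mutual
information between past and future, the excess entropy.

A general generator may also use its state to store random decisions that it has
not yet revealed. L\"ohr and Ay \cite{LA,Lohr} showed that this can save memory
and studied the resulting generative complexity. Evaluating it is a nonconvex
problem, which takes work even for binary Markov chains \cite{RJMC}. Exact
generation for all time may be impossible with countably many states, even under
strong mixing assumptions \cite{BB}. We therefore fix a horizon and a tolerance.

For a Gaussian source the dependence between past and future is described by the
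canonical correlations $\rho_1,\rho_2,\dots$. Suppose that they stay away from
one, and ignore logarithms and smoothing. Then the excess entropy is of order
$\sum\rho_k^2$. We show that generation costs $\sum\rho_k$, while prediction
costs the number of nonzero $\rho_k$.

\subsection{Related Work}

Wyner \cite{Wyner} introduced common information, together with the random coding
method that we use in Theorem 4.3. Its value for Gaussian variables and vectors
is given in Refs.~\cite{XLC,SaC1}. Sula and Gastpar \cite{SG} compared it with
the Gaussian value for non-Gaussian pairs. Our Proposition 4.1 is an adaptation
of these single-cut results.

Li and El Gamal \cite{LE} construct one discrete variable that makes $n$
log-concave coordinates independent. Their entropy bound has an additive term of
order $n^2$, and the variable is shared by all coordinates instead of being
updated in time. Cascade channel synthesis \cite{SaC2} does pass messages along
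a line. It treats many independent copies, and its rates are expressed as an
optimization over auxiliary variables.

Linear stochastic realization theory identifies the minimal state
\emph{dimension} with the number of nonzero canonical correlations
\cite{Akaike}. Irving and Willsky \cite{IW} use canonical correlations to build
Gaussian models on trees, again with dimension as the cost. Recent work treats
the state dimension needed for power-law memory \cite{Song} and the
finite-horizon size of deterministic-state generators on finite alphabets
\cite{FM}. Sampling with limited space is studied in Ref.~\cite{CGZ}. The proof
of Theorem 5.1 adds up information over time scales, an idea used for the
streaming coin problem by Braverman, Garg, and Woodruff \cite{BGW}.

The geometry of positive matrices that we need is classical \cite{Bhatia}. What
appears to be new is its use to make the splitting variables at all times
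compatible. We know of no earlier bounds, matching up to logarithms, on the
memory of unrestricted generators of general Gaussian sources.

\subsection{Outline}

Section II defines the sizes of generators and states the problem. Section III
gives three rules for transforming covariance matrices. Section IV solves the
problem by a reduction in two steps, first of the covariance and then of the
state set. Section V shows that a logarithmic loss must occur. Section VI treats
predictors and total variation, and works out a family of stationary examples.

\section{Generators of Gaussian Sources}

Fix $n\ge2$ and put $\ell=\lceil\log_2n\rceil$. Other logarithms are natural
unless a base is shown. We write $\gamma_\Sigma$ for the centered Gaussian law
with covariance $\Sigma$, $\varphi_\Sigma$ for its density, and $\gamma$ for the
standard Gaussian law in any dimension. The \emph{source} is $P=\gamma_\Sigma$ on
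$\mathbb R^n$, with $\Sigma$ positive definite. The letters $c,C$ denote positive
absolute constants unless stated otherwise. The symbol $\preceq$ is the positive
semidefinite order, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius
norms.

\head{Definition 2.1.} A \emph{generator} consists of a countable set $Q$, an
initial law on $Q$, and a Markov kernel $T$ from $Q$ to $Q\times\mathbb R$. It
draws $S_0$ from the initial law and $(S_t,Y_t)$ from $T(S_{t-1},\cdot)$. We write
$\tilde P$ for the law of $Y=(Y_1,\dots,Y_n)$ and put
\[
 \bar H=\max_{0\le t\le n}H(S_t)\le\log|Q| .
\]
The generator is \emph{predictive} if $S_0$ is constant and $S_t$ is a function
of $Y_1,\dots,Y_t$ for each $t\le n$.\medskip

Given $S_t$, what happens up to time $t$ is independent of what happens later.
In constructions we let the state set and the kernel depend on $t$. Adding $t$ to
the state removes this dependence and increases $\log|Q|$ by at most $\log(n+1)$.

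\head{Definition 2.2.} The \emph{generative memory} $\Cg(\eps)$ is the least value
of $\log|Q|$ among generators with $D(\tilde P\|P)\le\eps$, where $D$ is relative
entropy. The \emph{predictive memory} $\Cp(\eps)$ is the same minimum over
predictive generators.\medskip

The tolerance applies to the whole sequence and is not a rate per symbol. All our
lower bounds hold for $\bar H$, and all our upper bounds hold for $\log|Q|$. So
the results apply to either measure of size.

\head{Problem Statement 2.3:} {\em Given only $\Sigma$ and $\eps$, find
$\Cg(\eps)$, construct a generator of about this size, and compare it with the
best predictive generator.}\medskip

A \emph{cut} $t\in\{1,\dots,n-1\}$ divides the coordinates into a past $(-)$,
consisting of $1,\dots,t$, and a future $(+)$. The canonical correlations
$\rho_k<1$ at this cut are the singular values of
$\Sigma_{--}^{-1/2}\Sigma_{-+}\Sigma_{++}^{-1/2}$. Set
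\[
 E_t(\Sigma)=-\frac12\sum_k\log(1-\rho_k^2),\qquad
 W_t(\Sigma)=\frac12\sum_k\log\frac{1+\rho_k}{1-\rho_k},\qquad
 R_t(\Sigma)=\rk\Sigma_{-+}.
\]
The first is the mutual information across the cut and the second is Wyner's
common information.

\head{Definition 2.4.} The \emph{smoothed common information} and the
\emph{smoothed rank} of the source are
\[
 \cW(\eps)=\min_{\Sigma'}\max_tW_t(\Sigma'),\qquad
 \cR(\eps)=\min_{\Sigma'}\max_tR_t(\Sigma'),
\]
where $\Sigma'$ ranges over the compact set of positive definite matrices with
$D(\gamma_{\Sigma'}\|P)\le\eps$.\medskip

We use some standard facts about relative entropy. Let $g(x)=(x-1-\log x)/2$, which
is convex and nonnegative. If $\lambda_i$ are the eigenvalues of
$\Sigma^{-1}\Sigma'$, then $D(\gamma_{\Sigma'}\|P)=\sum_ig(\lambda_i)$. Since
$g(x)\ge x/4-1/2$,
\begin{equation}\label{trace}
 D(\gamma_{\Sigma'}\|P)\le n\quad\Longrightarrow\quad\tr(\Sigma^{-1}\Sigma')\le6n .
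\end{equation}
Relative entropy with respect to $\gamma$ is superadditive over disjoint groups of
coordinates. For a random vector $X$ and a discrete variable $S$,
\begin{align}
 D(\law X\|\gamma)&\ge\tfrac12|\Ex X|^2+\sum_kg(\operatorname{Var}X_k),\label{moments}\\
 \Ex\,D(\law(X|S)\|\gamma)&=D(\law X\|\gamma)+{\rm I}(X;S)
   \le D(\law X\|\gamma)+H(S).\label{cond}
\end{align}

\section{Transformation Rules for Covariances}

For positive definite $A,B$ define
\[
 d(A,B)=\sum_i\big|\log\lambda_i(A^{-1}B)\big|,\qquad
 A\#B=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^{1/2}A^{1/2}.
\]
The function $d$ is a metric. It is invariant under inversion and under
congruences $A\mapsto XAX^\top$ with $X$ invertible. The geometric mean $A\#B$ is
symmetric in $A,B$ and commutes with congruences. See Chapters 4 and 6 of
Ref.~\cite{Bhatia}. Directly from the definitions,
\[
 d(A,A\#B)=\tfrac12d(A,B),\qquad \det(A\#B)^2=\det A\det B,
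\]
and $d(A,B)=\log(\det A/\det B)$ when $B\preceq A$.

We also need the known convexity inequality
\begin{equation}\label{convex}
 d(A\#B,A'\#B')\le\tfrac12d(A,A')+\tfrac12d(B,B').
\end{equation}
By the triangle inequality, symmetry, and congruence, it is enough to check it
for $A=A'=\Id$. By Weyl's theorem, the logarithms of the eigenvalues of
$B^{-1/2}B'^{1/2}$ are majorized by the logarithms of its singular values. The
squared singular values are the eigenvalues of $B^{-1}B'$. Hence
$d(B^{1/2},B'^{1/2})\le\frac12d(B,B')$, as required.

Let $J_t$ be the diagonal matrix that reverses the signs of the coordinates after
$t$. We say that $B$ \emph{splits at $t$} if $J_tBJ_t=B$, that is, if $B$ is block
diagonal at that cut. Common information measures how far the sign reversal moves
a covariance.

\head{Proposition 3.1.} {\em We have $4W_t(\Sigma)=d(\Sigma,J_t\Sigma J_t)$. If
$B$ is positive definite and splits at $t$, then $2W_t(\Sigma)\le d(\Sigma,B)$.
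Equality holds for some such $B\preceq\Sigma$.}

\pf A block diagonal congruence turns $\Sigma$ into a direct sum of an identity
matrix and blocks
$\left(\begin{smallmatrix}1&\rho_k\\ \rho_k&1\end{smallmatrix}\right)$. The sign
reversal exchanges the eigenvalues $1\pm\rho_k$ of each block. This gives the
formula. The inequality follows from
$d(\Sigma,J_t\Sigma J_t)\le d(\Sigma,B)+d(B,J_t\Sigma J_t)=2d(\Sigma,B)$. For
equality, replace each block by $(1-\rho_k)\Id$.\done

The next rule removes all dependence across one cut without adding to the common
information at any other.

\head{Proposition 3.2.} {\em Let $\Gamma$ be positive definite and
$G=\Gamma\#(J_t\Gamma J_t)$. Then $G$ splits at $t$, and
\[
 \det G=\det\Gamma,\qquad d(\Gamma,G)=2W_t(\Gamma),\qquad
 W_s(G)\le W_s(\Gamma)\ \text{ for every cut }s .
\]}
\pf Conjugation by $J_t$ exchanges the two arguments of the mean, so it fixes
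$G$. The two equalities follow from the properties of the mean and Proposition
3.1. Put $\Gamma'=J_s\Gamma J_s$. As $J_s$ and $J_t$ commute,
$J_sGJ_s=\Gamma'\#(J_t\Gamma'J_t)$. By Eq.~(\ref{convex}),
\[
 4W_s(G)\le\tfrac12d(\Gamma,\Gamma')+\tfrac12d(J_t\Gamma J_t,J_t\Gamma'J_t)
 =4W_s(\Gamma).
\]
\done

In general $G\not\preceq\Gamma$, so $\gamma_\Gamma$ cannot be obtained from
$\gamma_G$ by adding an independent signal. The last rule restores the order. It
is essential that each half inherits the defect with constant exactly one. A
larger constant, compounded $\ell$ times, would give a power of $n$.

\head{Proposition 3.3.} {\em Let $B$ and $G=G_-\oplus G_+$ be positive definite,
and put
\[
 r=\tfrac12d(G,B)+\tfrac12\log(\det G/\det B).
\]
There are positive definite $B_\pm\preceq G_\pm$ such that
$B_-\oplus B_+\preceq B$ and $\log(\det G_\pm/\det B_\pm)\le r$.}

\pf By a block diagonal congruence assume $G=\Id$. For $x\ge1$ let $V_x$ be the
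span of the eigenvectors of $B^{-1}$ with eigenvalue greater than $x$. Write
$\Pi(V)$ for the orthogonal projection onto $V$. Then
\[
 r=\int_1^\infty\dim V_x\,\frac{dx}{x},\qquad
 B^{-1}\preceq\Id+\int_1^\infty\Pi(V_x)\,dx .
\]
Let $V_x^\pm$ be the images of $V_x$ under the projections onto the two blocks,
and define
\[
 B_\pm^{-1}=\Id+\int_1^\infty\Pi(V_x^\pm)\,dx .
\]
Clearly $B_\pm\preceq\Id$. Since $V_x\subseteq V_x^-\oplus V_x^+$, we have
$B^{-1}\preceq B_-^{-1}\oplus B_+^{-1}$. For each sign the spaces $V_x^\pm$
decrease with $x$. So, for almost every $x\ge1$, the matrix $B_\pm^{-1}$ has
exactly $\dim V_x^\pm$ eigenvalues above $x$. Therefore
$\log\det B_\pm^{-1}=\int_1^\infty\dim V_x^\pm\,dx/x\le r$.\done

\section{Reductions of Gaussian Sources}

We begin with the limit on any reduction.

\head{Proposition 4.1.} {\em Every generator with $D(\tilde P\|P)\le\eps$
satisfies $\bar H\ge\cW(\eps)-\eps$.}

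\pf Finite relative entropy implies that $\tilde P$ has a density and finite
second moments. With $\Sigma'=\Ex\,YY^\top$ we have
\[
 D(\tilde P\|P)=D(\tilde P\|\gamma_{\Sigma'})+D(\gamma_{\Sigma'}\|P),
\]
so both terms are at most $\eps$. The matrix $B=\Ex\operatorname{Cov}(Y|S_t)$ is
positive definite, splits at $t$, and satisfies $B\preceq\Sigma'$. The
differential entropies obey
\[
 {\rm h}(Y)\ge\tfrac12\log\det(2\pi e\Sigma')-\eps,\qquad
 {\rm h}(Y|S_t)\le\tfrac12\log\det(2\pi eB).
\]
The second inequality uses the maximum entropy property of Gaussians and the
concavity of $\log\det$. By Proposition 3.1,
$H(S_t)\ge{\rm I}(Y;S_t)\ge\frac12d(\Sigma',B)-\eps\ge W_t(\Sigma')-\eps$.\done

The construction uses a binary tree of intervals. Its root is $\{1,\dots,n\}$.
An interval $I$ with at least two points is called a \emph{node}, and it is
divided into a left half $I^-$ of size $\lceil|I|/2\rceil$ and a right half
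$I^+$. Single points are \emph{leaves}. There are $n-1$ nodes, of depths
$0,\dots,\ell-1$. Matrices and vectors indexed by $I$ are extended by zero when
they are added.

The first step writes the source as white noise plus independent signals, one on
each node.

\head{Theorem (Covariance Reduction) 4.2.} {\em Let $\Sigma'$ be positive definite
with $W_t(\Sigma')\le W$ for all $t$. There are positive definite matrices $B_I$,
one on each node and leaf, with $B_{\rm root}=\Sigma'$, such that for every node
$I$ of depth $k$
\[
 A_I:=B_I-B_{I^-}\oplus B_{I^+}\succeq0,\qquad
 w_I:=\log\frac{\det B_I}{\det B_{I^-}\det B_{I^+}}\le2(k+1)W .
\]}
\pf We construct, along with the $B_I$, reference matrices $\Gamma_I$ such that at
depth $k$
\begin{equation}\label{induction}
 W_s(\Gamma_I)\le W\ \text{ for all cuts $s$ of $I$},\qquad
 B_I\preceq\Gamma_I,\qquad \log\frac{\det\Gamma_I}{\det B_I}\le kW .
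\end{equation}
At the root take both equal to $\Sigma'$.

Suppose that Eq.~(\ref{induction}) holds at a node $I$. Apply Proposition 3.2 to
$\Gamma_I$ and the cut between its halves, and write the result as
$G=\Gamma_{I^-}\oplus\Gamma_{I^+}$. For a cut $s$ of $I^\pm$ we have
$W_s(\Gamma_{I^\pm})=W_s(G)\le W$. Moreover,
\[
 d(G,B_I)\le d(G,\Gamma_I)+d(\Gamma_I,B_I)\le2W+kW,\qquad
 \log\frac{\det G}{\det B_I}\le kW .
\]
So Proposition 3.3 applies to $B_I$ and $G$ with $r\le(k+1)W$. It gives matrices
$B_{I^\pm}$ that satisfy Eq.~(\ref{induction}) at depth $k+1$, and $A_I\succeq0$.
Finally, $\det B_I\le\det\Gamma_I=\det\Gamma_{I^-}\det\Gamma_{I^+}$ gives
$w_I\le2r$.\done

The signals may have large dimension. The second step replaces each of them by a
random entry of a finite list, whose length depends on $w_I$ and not on the
dimension.

\head{Theorem (State-Set Reduction) 4.3.} {\em Under the assumptions of Theorem
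4.2, and for $0<\eta\le1$, there is a generator with
$\chi^2(\tilde P\|\gamma_{\Sigma'})\le\eta$ and
\[
 \log|Q|\le\ell(\ell+1)W+\ell\log(4n/\eta)+\log(n+1).
\]}
\pf Let $\Delta$ be the diagonal matrix of the leaf values $B_{\{t\}}$. By
telescoping, $\Sigma'=\Delta+\sum_IA_I$.
\begin{enumerate}
\item \emph{The generator.} Put $m_I=\lceil2ne^{w_I}/\eta\rceil$. For each node fix
vectors $z_I(1),\dots,z_I(m_I)\in\mathbb R^I$. When the generator reaches the first
point of $I$, it draws an index $i_I$ uniformly from $\{1,\dots,m_I\}$. It forgets
this index after the last point of $I$. At time $t$ it emits
\[
 Y_t=\sum_{I\ni t}z_I(i_I)_t+\sqrt{\Delta_{tt}}\,\zeta_t ,
\]
where $\zeta_t$ is a fresh standard normal variable. The state holds at most one
index of each depth. Since $\log m_I\le w_I+\log(4n/\eta)$ and
$\sum_{k<\ell}2(k+1)=\ell(\ell+1)$, the size is as stated.

\item \emph{A Gaussian integral.} Let $Z\sim\gamma_A$, where $A\succeq0$ and
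$B=\Sigma'-A$ is positive definite. From
$\varphi_B^2=\det(4\pi B)^{-1/2}\varphi_{B/2}$ we get
\[
 \Ex\int\frac{\varphi_B(y-Z)^2}{\varphi_{\Sigma'}(y)}\,dy
 =\det(4\pi B)^{-1/2}\int\frac{\varphi_{\Sigma'-B/2}(y)}{\varphi_{\Sigma'}(y)}\,dy
 =\frac{\det\Sigma'}{\det B}.
\]

\item \emph{A determinant bound.} For a set $\mathcal S$ of nodes let
$A_{\mathcal S}=\sum_{I\in\mathcal S}A_I$. We claim that
\[
 \frac{\det\Sigma'}{\det(\Sigma'-A_{\mathcal S})}\le\prod_{I\in\mathcal S}e^{w_I}.
\]
Subtract the $A_I$ from $\Sigma'$ one at a time, in order of increasing depth. Just
after $A_I$ is subtracted, the remaining matrix $B$ still contains $\Delta$ and
the terms of all nodes below $I$. Thus
$B\succeq B_0:=B_{I^-}\oplus B_{I^+}\oplus\Delta|_{I^c}$. The factor lost in this
step is
\[
 \det\big(\Id+A_I^{1/2}B^{-1}A_I^{1/2}\big)
 \le\det\big(\Id+A_I^{1/2}B_0^{-1}A_I^{1/2}\big)=e^{w_I}.
\]

\item \emph{Choice of the lists.} Draw all $z_I(i)$ independently from
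$\gamma_{A_I}$, and let $q$ be the resulting output density. Expand $q^2$ as an
average over two independent tuples of indices. Let $\mathcal S$ be the set of
nodes where they agree. A given $\mathcal S$ has probability at most
$\prod_{I\in\mathcal S}m_I^{-1}$. Averaging over the vectors that are not shared
turns each of the two factors into $\varphi_{\Sigma'-A_{\mathcal S}}(y-Z)$, where
$Z\sim\gamma_{A_{\mathcal S}}$ is the sum of the shared vectors. Steps 2 and 3 give
\[
 \Ex\int\frac{q^2}{\varphi_{\Sigma'}}
 \le\prod_I\Big(1+\frac{e^{w_I}}{m_I}\Big)\le e^{\eta/2}\le1+\eta .
\]
Hence some choice of lists has $\chi^2(\tilde P\|\gamma_{\Sigma'})\le\eta$.\done
\end{enumerate}

\head{Theorem (Generative Memory) 4.4.} {\em For every positive definite $\Sigma$
and every $0\le\eps\le n$,
\[
 \Cg(\eps)\ge\cW(\eps)-\eps,\qquad
 \Cg(\eps+1/n)\le\ell(\ell+1)\,\cW(\eps)+C\ell^2 .
\]}
\pf The first inequality follows from Proposition 4.1. For the second, take
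$\Sigma'$ attaining $\cW(\eps)$ and apply Theorem 4.3 with $\eta=n^{-4}/100$. Let
$f=\log(\varphi_{\Sigma'}/\varphi_\Sigma)$. Under $\gamma_{\Sigma'}$ its mean is at
most $\eps$. Its variance is $\frac12\sum_i(\lambda_i-1)^2$, which is at most
$25n^2$ by Eq.~(\ref{trace}). Using $D\le\chi^2$ and the Cauchy--Schwarz
inequality,
\[
 D(\tilde P\|P)=D(\tilde P\|\gamma_{\Sigma'})+\int f\,d\tilde P
 \le\eta+\eps+5n\sqrt\eta\le\eps+1/n .
\]
\done

\head{Corollary 4.5.} {\em Minimize
\[
 \max_t\ \tfrac12\big[\tr(\Sigma^{-1}\Sigma')-n+\log\det\Sigma-\log\det B_t\big]
\]
over $\Sigma'$ with $D(\gamma_{\Sigma'}\|P)\le\eps$ and positive definite
$B_t\preceq\Sigma'$ that split at $t$. This program is convex, and its value lies
between $\cW(\eps)$ and $\cW(\eps)+\eps$.}

\pf Convexity follows from the concavity of $\log\det$. The expression under the
maximum equals $\frac12d(\Sigma',B_t)+D(\gamma_{\Sigma'}\|P)$. Now use
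Proposition 3.1.\done

\section{The Cost of Compatibility}

One might hope that $\Cg$ and $\cW$ agree up to a constant factor and a
polylogarithmic additive term. They do not, even for covariances of condition
number two.

\head{Theorem (Logarithmic Overhead) 5.1.} {\em Let $n=kN$ with $N\ge30$, and let
$\Sigma=\Id-\frac12\Pi$, where $\Pi$ is the orthogonal projection onto the
$k$-periodic sequences. Then $W_t(\Sigma)\le k$ for all $t$. Yet every generator
with $D(\tilde P\|P)\le k/3200$ satisfies
\[
 \bar H\ge\frac{k}{100}\log_3\frac{N}{30}-k .
\]}
\pf The block $\Sigma_{-+}$ has rank at most $k$ and norm at most $1/4$, and
$\Sigma\succeq\frac12\Id$. So there are at most $k$ nonzero canonical
correlations, each at most $1/2$. This gives $W_t\le k$.

Write $\eps=D(\tilde P\|P)$. Group time into $N$ rounds of $k$ steps, with outputs
$\bar Y_i\in\mathbb R^k$ and states $\bar S_i=S_{ik}$. For $m=1,3,9,\dots$ up to
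$N/30$ and for $0\le a\le N-3m$, put
\[
 Z_{a,m}=(\bar Y_i)_{a+m<i\le a+2m},\qquad
 \delta_{a,m}=\Ex\,D\big(\law(Z_{a,m}\,|\,\bar S_a,\bar S_{a+3m})\,\big\|\,\gamma\big).
\]
We estimate the sum of these numbers in two ways.
\begin{enumerate}
\item \emph{All scales share one budget.} With $b=a+3m$,
\[
 \delta_{a,m}=\Ex\,D\big(\law(Z_{a,m}|\bar S_a)\|\gamma\big)
 +{\rm I}(Z_{a,m};\bar S_b\,|\,\bar S_a).
\]
For fixed $a$ the windows $Z_{a,m}$ are disjoint. By superadditivity and
Eq.~(\ref{cond}), the first terms sum over $m$ to at most
$\bar H+D(\tilde P\|\gamma)$. This is at most $\bar H+\eps+k$, because
$dP/d\gamma\le2^{k/2}$. By the Markov property at round $b-m$, the second term is
at most
\[
 H(\bar S_b|\bar S_{b-3m})-H(\bar S_b|\bar S_{b-m}).
\]
For fixed $b$ these differences telescope to at most $\bar H$. Thus
$\sum_{a,m}\delta_{a,m}\le(N+1)(2\bar H+2k)$.

\item \emph{Each scale costs a multiple of $k$.} Fix $m$ and a residue class modulo
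$3m$. It contains $J\ge N/(3m)-2$ admissible values of $a$. Let
$X_a\in\mathbb R^k$ be the sum of the vectors in $Z_{a,m}$ divided by $\sqrt m$.
Given the states at all rounds in the class, the $X_a$ are independent, with means
$\mu_a=\Ex[X_a|\bar S_a,\bar S_{a+3m}]$. Hence the quadratic form
\[
 q=-\frac1J\sum_{a\ne a'}\langle X_a,X_{a'}\rangle
\]
satisfies, by Eq.~(\ref{moments}),
\[
 \int q\,d\tilde P=\frac1J\,\Ex\Big[\sum_a|\mu_a|^2-\Big|\sum_a\mu_a\Big|^2\Big]
 \le\frac2J\sum_a\delta_{a,m}.
\]
Under $P$ the mean of $q$ is $(J-1)km/(2N)\ge k/10$. The nonzero eigenvalues of
$q$ are $1/J$, with multiplicity $k(J-1)$, and $1/J-1$, with multiplicity $k$.
They lie in $[-1,1]$, and their squares sum to at most $k$. As $\Sigma\preceq\Id$,
it follows that
\[
 \log\int e^{-\lambda q}\,dP\le-\lambda k/10+2\lambda^2k
 \qquad(0\le\lambda\le1/4).
\]
The variational inequality for relative entropy, with $\lambda=1/80$, gives
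$\int q\,d\tilde P\ge k/10-k/40-80\eps\ge k/20$. Summing over the residue classes,
\[
 \sum_a\delta_{a,m}\ge(N-3m+1)k/40\ge(N+1)k/50 .
\]
\end{enumerate}
There are at least $\log_3(N/30)$ scales. Comparing the two estimates proves the
theorem.\done

Taking $k=N$ shows that the factor $\ell(\ell+1)$ in Theorem 4.4 cannot be
replaced by $o(\ell)$.

\section{Predictors and Weaker Tolerances}

Both results of this section begin with approximations at single nodes. We first
show how to assemble these into one Gaussian law.

Let $L$ be the lower triangular matrix with positive diagonal such that
$L\Sigma L^\top=\Id$, and let $L_I$ be its diagonal block on $I$. The innovations
$\xi=LY$ have law $\gamma$ under $P$. For a node $I$ whose left half ends at $a$,
define the matrix $K_I$ by the identity
\begin{equation}\label{K}
 \xi_{I^+}=L_{I^+}Y_{I^+}+K_I\,\xi_{\le a}.
\end{equation}
Thus $-K_I\xi_{\le a}$ is the normalized forecast of $Y_{I^+}$ under $P$.

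\head{Proposition 6.1.} {\em Divide the singular values $s$ of each $K_I$ into kept
and discarded ones. Suppose that, at each depth, the squares of all discarded
values sum to at most $\delta$. Suppose that, at each node, there are at most $r$
kept values and they satisfy $\sum\log(1+s)\le\psi$. Then
\[
 \cR(4\delta\ell)\le2\ell(r+\delta\ell^2),\qquad
 \cW(4\delta\ell)\le15\ell(\psi+\delta\ell).
\]}
\pf Keep also the discarded values that exceed $1/\ell$. At each node there are at
most $\delta\ell^2$ of them, and their sum is at most $\delta\ell$. Split $K_I$
accordingly, and restrict both parts to the columns in $I^-$. Call the kept part
$\Lambda_I$ and the discarded part $\Omega_I$. Restriction does not increase
singular values, so $\|\Omega_I\|\le1/\ell$.

Write $u(X)=\left(\begin{smallmatrix}\Id&0\\X&\Id\end{smallmatrix}\right)$.
Applying Eq.~(\ref{K}) to vectors $Y$ supported on $I$ shows that
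$L_I=u(\Lambda_I+\Omega_I)(L_{I^-}\oplus L_{I^+})$. Define $\Theta_I=1$ on leaves
and
\[
 \Theta_I=(\Theta_{I^-}\oplus\Theta_{I^+})\,u(-\Omega_I)
\]
on nodes. These matrices are lower triangular with unit diagonal, and
$\|\Theta_I^{\pm1}\|\le(1+1/\ell)^\ell\le e$. The matrices $L'_I=\Theta_IL_I$
satisfy
\begin{equation}\label{rec}
 L_I'=u(\Lambda_I')(L'_{I^-}\oplus L'_{I^+}),\qquad
 \Lambda'_I=\Theta_{I^+}\Lambda_I\Theta_{I^-}^{-1}.
\end{equation}
Drop the index at the root and set $\Sigma'=(L'^\top L')^{-1}$. Then
$L\Sigma'L^\top=\Theta^{-1}\Theta^{-\top}$. The lower left block of
$\Theta_I^{-1}$ is $\Omega_I\Theta_{I^-}^{-1}$, and its diagonal blocks are
$\Theta_{I^\pm}^{-1}$. Therefore
\[
 D(\gamma_{\Sigma'}\|P)=\tfrac12\|\Theta^{-1}-\Id\|_F^2
 =\tfrac12\sum_I\|\Omega_I\Theta_{I^-}^{-1}\|_F^2
 \le\tfrac12e^2\delta\ell\le4\delta\ell .
\]

Fix a cut $t$. Expand Eq.~(\ref{rec}) along the nodes that contain both $t$ and
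$t+1$. This gives $L'=\Phi\hat L$, where $\hat L$ is block diagonal at $t$ and
$\Phi$ is a product of at most $\ell$ factors $u(\Lambda'_I)$, each extended by the
identity. The matrix $B=(\hat L^\top\hat L)^{-1}$ splits at $t$. With sums over
these nodes,
\[
 R_t(\Sigma')\le\rk(\Sigma'-B)=\rk(\Phi^\top\Phi-\Id)\le2\sum_I\rk\Lambda'_I .
\]
This proves the first bound.

Each singular value $s$ of $X$ gives two singular values $\sigma^{\pm1}$ of
$u(X)$, with $1\le\sigma\le1+s$. The remaining ones equal one. Proposition 3.1,
congruence invariance, and the triangle inequality give
\[
 2W_t(\Sigma')\le d(\Phi^\top\Phi,\Id)
 \le\sum_Id\big(u(\Lambda'_I)^\top u(\Lambda'_I),\Id\big)
 \le4\sum_I\sum_k\log\big(1+s_k(\Lambda'_I)\big).
\]
Since $s_k(\Lambda'_I)\le e^2s_k(\Lambda_I)$ and
$\log(1+e^2s)\le e^2\log(1+s)$, the second bound follows from $2e^2<15$.\done

\head{Theorem (Predictive Memory) 6.2.} {\em Let $0\le\eps\le n$. Every predictive
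generator with $D(\tilde P\|P)\le\eps$ satisfies
\[
 \cR(16\eps\ell)\le22\,\ell\,\bar H+30\,\eps\ell^3 .
\]
Conversely, if $\kappa=\|\Sigma\|\,\|\Sigma^{-1}\|$, then
\[
 \Cp(\eps+1/n)\le C\,(\cR(\eps)+1)\log(n\kappa).
\]}
\pf We treat the two bounds in turn.
\begin{enumerate}
\item Under the generator, $D(\law\xi\|\gamma)\le\eps$. For a node $I$ whose left
half ends at $a$, put
\[
 \eps_I=\Ex\,D\big(\law(\xi_{I^+}|Y_{\le a})\|\gamma\big).
\]
By the chain rule these numbers sum to at most $\eps$ at each depth. Since the
generator is predictive, $\Ex[Y_{I^+}|Y_{\le a}]$ is a function of $S_a$. By
Eq.~(\ref{K}), $\Ex[\xi_{I^+}|Y_{\le a}]$ is then $K_I\xi_{\le a}$ plus a function
of $S_a$.

Let $s_k$ be the singular values of $K_I$, let $U_k$ be the coordinates of
$\xi_{\le a}$ along its right singular vectors, and put
$v_k=\Ex\operatorname{Var}(U_k|S_a)$. Equations (\ref{moments}) and (\ref{cond})
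and the convexity of $g$ give
\[
 \sum_ks_k^2v_k\le\Ex\big|\Ex[\xi_{I^+}|Y_{\le a}]\big|^2\le2\eps_I,\qquad
 \sum_kg(v_k)\le\bar H+\eps .
\]
Keep the $s_k$ with $v_k<1/2$. Since $g>1/11$ on $(0,1/2]$, there are at most
$11(\bar H+\eps)$ of them. The squares of the others sum to at most $4\eps_I$.
Apply Proposition 6.1 with $\delta=4\eps$.

\item Take $\Sigma'$ attaining $r=\cR(\eps)$. Let $Y\sim\gamma_{\Sigma'}$, with
normalized innovations $\zeta_t$. The variables $\Ex[Y_j|Y_{\le t}]$, $j>t$, span a
space of dimension at most $r$. Let the entries of $x_t$ be an orthonormal basis
of it. This space lies in the span of $x_{t-1}$ and $\zeta_t$, so
\[
 x_t=F_tx_{t-1}+b_t\zeta_t,\qquad Y_t=\langle c_t,x_{t-1}\rangle+\sigma_t\zeta_t,
\]
with $\|F_t\|\le1$, $|c_t|^2\le\Sigma'_{tt}$, and $\sigma_t>0$.

Run the same recursion with the same $\zeta_t$, but after each step clip every
state coordinate to $[-1/\eta,1/\eta]$ and round it to $\eta\mathbb Z$. Call the
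states and outputs $\hat x_t$ and $\hat Y_t$. This generator is predictive, because
$\zeta_t$ is determined by $\hat x_{t-1}$ and $\hat Y_t$. Clipping is
$1$-Lipschitz and moves a standard normal variable by at most $\sqrt3\,\eta$ in
$L^2$. So each step increases $\|\hat x_t-x_t\|_{L^2}$ by at most $3\eta\sqrt n$.
With Eq.~(\ref{trace}) this gives
\[
 \Ex|L(\hat Y-Y)|^2\le9\eta^2n^3\|\Sigma^{-1}\|\tr\Sigma'\le54\kappa\eta^2n^4,
 \qquad\Ex|LY|^2\le6n .
\]
Given their respective pasts, $\hat Y_t$ and $Y_t$ are both normal with variance
$\sigma_t^2$. So $\hat Y$ and $Y$ have the same differential entropy, and
\[
 D(\law\hat Y\|P)-D(\gamma_{\Sigma'}\|P)=\tfrac12\Ex\big(|L\hat Y|^2-|LY|^2\big).
\]
This is at most $1/n$ for $\eta=c/(\kappa n^4)$. There are at most
$(n+1)(2\eta^{-2}+3)^r$ states.\done
\end{enumerate}

Relative entropy penalizes rare failures heavily, and one may wonder whether the
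lower bound of Theorem 4.4 depends on this. The next theorem requires only that
the generator and the source overlap. Total variation is normalized to lie in
$[0,1]$.

\head{Theorem (Total Variation) 6.3.} {\em For each $0<\theta\le1$ there is a
constant $C_\theta$ such that, for every positive definite $\Sigma$, every
generator with $\|\tilde P-P\|_{\rm TV}\le1-\theta$ satisfies
\[
 \cW(C_\theta\ell)\le C_\theta\,\ell\,(\bar H+\ell).
\]}
\pf Assume $\bar H<\infty$, and put $M=16n/\theta$. At each cut there is a set of
\emph{good} pasts, of $P$-probability at least $1-1/M$, on which the past marginal
of $\tilde P$ is at most $M$ times that of $P$. The same holds for futures. Let
$\mathcal G$ be the event that all pasts and futures are good. Then
$P(\mathcal G)\ge1-\theta/8$, and so
\begin{equation}\label{overlap}
 P(F)\ge1-\theta/4\quad\Longrightarrow\quad\tilde P(F\cap\mathcal G)\ge\theta/2 .
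\end{equation}

Fix a node $I$ whose left half ends at $a$. Let $\pi$ be the law of $S_a$, and set
\[
 h_a=\log\frac{2M}{\pi(S_a)}\ge1,\qquad h=\bar H+\log(2M)\ge\Ex h_a .
\]
Given $S_a$, past and future are independent. On the good sets their conditional
laws are at most $e^{h_a}/2$ times their laws under $P$.

Let $s_k$ be the nonzero singular values of $K_I$. Let $U_k$ be the coordinates of
$\xi_{\le a}$ along the right singular vectors, and $V_k$ those of
$-L_{I^+}Y_{I^+}$ along the left ones. Then $U$ is a function of the past and $V$
is a function of the future. By Eq.~(\ref{K}), $V_k=s_kU_k+\zeta_k$, where the
$\zeta_k$ are orthonormal coordinates of $-\xi_{I^+}$. Under $P$, all the $U_k$ and
$\zeta_k$ are independent and standard normal.
\begin{enumerate}
\item \emph{Values above one.} We keep all $s_k>1$. For these $k$, consider the
logarithm of the density of $(U,V)$ under $P$ with respect to the product of its
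two marginals. It has mean $\iota=\frac12\sum\log(1+s_k^2)$ and variance
$\sum s_k^2/(1+s_k^2)\le3\iota$. Let $F$ be the event that it is at least
$\iota/2$. Under the product of the marginals, $F$ has probability at most
$e^{-\iota/2}$. If $\iota\ge48/\theta$, Chebyshev's inequality and
Eq.~(\ref{overlap}) give
\[
 \frac\theta2\le\Ex\min\big(1,e^{2h_a-\iota/2}\big)
 \le\frac{8h}{\iota}+e^{-\iota/4}\le\frac{12h}{\iota}.
\]
So in all cases $\sum_{s_k>1}\log(1+s_k)\le2\iota\le96h/\theta$.

\item \emph{A test for the other values.} From now on only indices with $s_k\le1$
are used. Let $b\ge1$ be a constant to be chosen. At each node keep these values,
in decreasing order, until their sum first exceeds $bh$, and discard the rest. If
the sum never exceeds $bh$, keep them all and ignore the node below. Otherwise let
$\tau_I\le1$ be the last kept value, and put $x_k=\min(s_k,\tau_I)$ and
$m_I=\sum_kx_ks_k$. Then
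\begin{equation}\label{mI}
 m_I\ge bh\tau_I+\sum_{\rm discarded}s_k^2,\qquad m_I\ge\sum_kx_k^2 .
\end{equation}
Fix a depth. Summing over its nodes, define
\[
 m=\sum_Im_I,\qquad Z=\sum_I\sum_kx_kU_kV_k .
\]
We show that $m\le C_\theta$, and may assume $m>0$.

\item \emph{The test under the source.} Write $Z=Z_1+Z_2$ with
$Z_1=\sum x_ks_kU_k^2$ and $Z_2=\sum x_kU_k\zeta_k$. The first is a nonnegative
Gaussian quadratic form of mean $m$, so
$\int e^{-\lambda Z_1}dP\le(1+2\lambda m)^{-1/2}$. Taking $\lambda=1/(\beta m)$
gives $P(Z_1\le\beta m)\le2\sqrt\beta$. Set $\beta=\theta^2/256$. The
contributions of successive nodes to $Z_2$ are martingale differences, so
$\int Z_2^2\,dP\le m$. By Eq.~(\ref{overlap}),
\begin{equation}\label{large}
 \tilde P\big(\mathcal G\cap\{Z\ge\beta m-\sqrt{8m/\theta}\}\big)\ge\theta/2 .
\end{equation}

\item \emph{The test under the generator.} At each node let $\bar U$ equal $U$ if
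the past is good and zero otherwise. Define $\bar V$ likewise from the future. With
$X=\operatorname{diag}(x_k)$, the sum $\bar Z=\sum_I\langle\bar U,X\bar V\rangle$
equals $Z$ on $\mathcal G$.

Under $P$, both $U$ and $V$ have covariance at most $2\,\Id$. For
$0\preceq A\preceq\Id$ it follows that
$\int e^{\langle U,AU\rangle/8}dP\le e^{\tr A/2}$, and the same holds for $V$.
Domination on the good sets and Jensen's inequality now give
\begin{equation}\label{quad}
 \Ex\big[\langle\bar U,A\bar U\rangle\,|\,S_a\big]\le4\tr A+8h_a ,
\end{equation}
and the same for $\bar V$. Here $A$ may depend on $S_a$.

Let $\Pi$ be the spectral projection of $\Ex[\bar U\bar U^\top|S_a]$ onto its
eigenvalues above $8$. Equation (\ref{quad}) with $A=\Pi$ gives
$\rk\Pi\le2h_a$ and $\Ex[|\Pi\bar U|^2|S_a]\le16h_a$. The vector
$U'=\bar U-\Pi\bar U$ has conditional second moment matrix at most $8\,\Id$. For
$v=\Ex[\bar V|S_a]$, Eq.~(\ref{quad}) with the projection onto $v$ gives
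$|v|^2\le12h_a$. Now decompose
\[
 \langle\bar U,X\bar V\rangle=\langle\Pi\bar U,\Pi X\bar V\rangle
 +\langle U',Xv\rangle+\langle U',X(\bar V-v)\rangle .
\]
Given $S_a$, the first term has mean absolute value at most $16\tau_Ih_a$, by
Eq.~(\ref{quad}) with $A=X\Pi X/\tau_I^2$. The second has mean absolute value at
most $\sqrt8\,\tau_I|v|\le10\tau_Ih_a$. The third has mean zero given all states
and outputs up to time $a$, so the third terms of different nodes are orthogonal.
By conditional independence and Eq.~(\ref{quad}) with $A=X^2/\tau_I^2$, its second
moment is at most $32\sum_kx_k^2+64\tau_I^2h\le96m_I$. Using Eq.~(\ref{mI}),
\[
 \Ex|\bar Z|\le26m/b+10\sqrt m .
\]
\end{enumerate}
Together with Eq.~(\ref{large}), this gives
$\beta m-\sqrt{8m/\theta}\le(2/\theta)(26m/b+10\sqrt m)$. With
$b=104/(\theta\beta)$ we obtain $m\le C_\theta$. So Proposition 6.1 applies with
$\delta=C_\theta$ and $\psi=96h/\theta+bh+1$. Enlarging $C_\theta$ gives the
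theorem.\done

\head{Example 6.4 (Echoes at Dyadic Lags):} Fix $s>1/2$ and $\alpha>0$ with
$\alpha\sum_{j\ge0}2^{-js}\le1/4$. Consider the stationary source of variance one
whose covariance is $\alpha2^{-js}$ at lag $2^j$, $j\ge0$, and zero at all other
positive lags. Its excess entropy is finite. For each fixed $\eps>0$, as
$n\to\infty$,
\[
 \Cg(\eps)=\begin{cases}n^{(1-s)/(2s)+o(1)},&1/2<s<1,\\[2pt]
 O(\log^2n),&s>1,\end{cases}
 \qquad\qquad \Cp(\eps)=n^{1/(2s)+o(1)} .
\]
For $s<1$ the exponent for generation is the same at any fixed total variation
tolerance in $(0,1)$.

\pf Constants here depend on $s$ and $\alpha$. We have
$\frac12\Id\preceq\Sigma\preceq\frac32\Id$. The lag $2^j$ contributes to
$\Sigma_{-+}$ a partial isometry of rank at most $2^j$, multiplied by
$\alpha2^{-js}$. So all canonical correlations are at most $1/2$, and
$E_t\le C\|\Sigma_{-+}\|_F^2\le C\sum_j2^{j(1-2s)}$, uniformly in $n$ and $t$.

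Deleting the lags above $m$ gives a covariance $\Sigma'$ with the same eigenvalue
bounds, and
\[
 D(\gamma_{\Sigma'}\|P)\le Cnm^{-2s},\qquad R_t(\Sigma')\le m,\qquad
 W_t(\Sigma')\le C\sum_{2^j\le m}2^{j(1-s)} .
\]
Take $m$ to be a large multiple of $(n/\eps)^{1/(2s)}$. Theorems 4.4 and 6.2 give
the upper bounds.

Conversely, suppose $D(\gamma_{\Sigma'}\|P)\le\delta$, where
$1\le\delta\le\log^2n$. Since $(x-1)^2\le C(g(x)+g(x)^2)$, both
$\|\Sigma'-\Sigma\|_F$ and $\|\Sigma'\|$ are at most $C\delta$. Let $m$ be the
largest power of two with $m^{2s}\le cn/\delta^2$. For large $n$ and
$0\le i<n/(2m)$, the submatrix of $\Sigma$ with rows in $(im,im+m/2]$ and columns
in $(im+m,im+3m/2]$ equals $\alpha m^{-s}\Id$. These submatrices are disjoint. So,
if $c$ is small, one of them is changed in $\Sigma'$ by at most
$C\delta^2m/n\le\alpha^2m^{1-2s}/16$ in squared Frobenius norm. It retains at
least $m/4$ singular values of size at least $\alpha m^{-s}/2$. At the cut
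$t=im+m/2$ we obtain
\[
 R_t(\Sigma')\ge m/4,\qquad W_t(\Sigma')\ge\sum_k\rho_k\ge cm^{1-s}/\delta .
\]
Theorems 4.4, 6.2, and 6.3 give the lower bounds.\done

\section{Discussion}

The reduction can be summarized without formulas. Common information is the
distance by which a covariance moves when the sign of the future is reversed.
Passing to the midpoint separates past from future and does not enlarge this
distance at other times. Repeating the operation on a tree, and correcting for
order, expresses the source as a sum of independent signals. A generator then
needs to remember only which entry of a short list it chose for each signal in
progress.

This also explains the difference from prediction. A predictive generator learns
its outputs as an observer would, and it must record a fixed amount about each
direction of the past that matters for the future. A general generator chooses
the shared part of past and future in advance. It pays for a direction only in
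proportion to the strength of its correlation.

Proposition 4.1 and Theorem 4.4 have a further consequence. Any generator of a
Gaussian source, at tolerance $\eps\le n$, can be replaced at tolerance $\eps+1/n$
by one of the additive form in Theorem 4.3, with
$\log|Q|=O((\bar H+\eps+1)\log^2n)$. Thus neither nonlinear dynamics nor an
infinite supply of rare states saves more than logarithmic factors.

The limits of the results should be stated. The worst overhead relative to $\cW$
lies between the orders $\log n$ and $\log^2n$, and we have not determined it.
The lower bounds in Theorems 6.2 and 6.3 involve a smoothing tolerance that is
larger by a logarithmic factor. This does not affect the exponents in Example
6.4, but it can matter for other sources. Only hidden states are counted, and
the transition tables may be large. We make no claim about exact generation over
infinite time or about uniqueness of minimal generators.

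\section{Application Areas}

In simulation, correlated noise is usually produced by a linear filter, whose
memory is governed by the rank. Example 6.4 shows that another generator can
produce nearly the same law while carrying exponentially less state from step to
step. The upper bound of Theorem 4.4 also applies to any process obtained from a
Gaussian source by a memoryless measurement, such as a threshold or a Poisson
count. The measurement needs no additional states and cannot increase relative
entropy.

In system identification, the sum of the singular values of a matrix is widely
used as a convex substitute for its rank \cite{FHB}. When the canonical
correlations stay away from one, $W_t$ is comparable to this sum for the
normalized past--future covariance. Theorem 4.4 gives that sum, after smoothing, a
meaning of its own as the memory required for generation.

\section{Conclusion}

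For Gaussian sources over a finite horizon, the Reverse Modeling Problem has a
solution up to logarithmic factors in memory. A nearly smallest generator is
obtained from the covariance by a convex program, a sequence of geometric means,
and a random choice of lists. Its memory is set by common information, and it can
be far above the excess entropy and far below the memory of every predictive
generator. It remains to find out for which non-Gaussian sources the splitting
variables at different times can be made compatible at a similar cost.

\end{document}
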